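# Universal Weak Supervision Needs a Prior or an Embedding, but Not Both

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision estimates the quality of noisy labeling sources without observing a true label. Shin et al. (2022) extended it to labels in a metric space. They proved an $n^{-1/4}$ error bound when the label takes two values, its prior is known, signs can be recovered, and the space embeds isometrically in a Boolean hypercube. We determine which of these hypotheses their distance-based model needs.

With the embedding alone, three sources give error $M^{O(1)}n^{-1/2}$ for every sequence of latent labels, where $M$ is an effective neighborhood size. There is no other dependence on the dimension, the number of labels or their frequencies, and a power of $M$ is unavoidable. With the prior alone, three sources give a bound of the same form on every finite metric space. For $N$ points, $k$ possible labels and bounded diameter, the error is $O(N\sqrt{k/n})$, which is minimax optimal once $k$ exceeds a constant. With neither, $\Theta(\log M)$ sources are necessary and sufficient in the worst case, and the sample complexity is then $M^{\Theta(\log M)}$.

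## 1 Introduction

Weak supervision (WS) builds training sets from cheap, unreliable labeling functions (LFs). Its central statistical step is to learn a *label model*, which describes how each LF errs, from the LF outputs alone (Ratner et al., 2019; Fu et al., 2020).

Shin et al. (2022) proposed one label model for all metric spaces. Their main theorem estimates its conditional probabilities to error $O((\ln(2L^2/\delta)/n)^{1/4})$, with probability $1-\delta$, under five hypotheses:

- (i) the prior is known;
- (ii) the label takes only two values;
- (iii) signs can be recovered;
- (iv) three LFs are conditionally independent;
- (v) the label space embeds isometrically in $\{\pm1\}^L$.

Vishwakarma et al. (2022) allow more labels and general finite metrics, but their bound has a term that does not vanish as $n$ grows. General tensor methods are consistent when the confusion matrices have enough rank. Their guarantees deteriorate with the number of labels, with rare classes and with poor conditioning.

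We show that (ii) and (iii) can always be removed, and that either (i) or (v) can be removed, but not both.

- **Learning without a prior.** On subsets of the hypercube, we estimate accuracy and correlation parameters at rate $n^{-1/2}$, uniformly over all label sequences.
- **Learning without an embedding.** With a known prior, three LFs suffice on every finite or compact metric space, with no rank condition. For finite spaces of bounded diameter we prove a matching lower bound.
- **Learning with neither.** There are $N$-point metric spaces on which $c\log N$ independent LFs do not identify the model. With $C\log N$ of them it can always be learned.

## 2 Problem Formulation and Label Model

**Problem formulation.** Unless stated otherwise, $(\mathcal Y,d)$ is a known metric space with $2\le N<\infty$ points. Distinct points are at distance at least $1$, and every point has another point within distance $R$, for a fixed $R\ge2$. Connected graphs and rankings under the Kendall tau distance are examples.

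The labels $y_1,\dots,y_n$ are latent. For each $i$ we observe $\lambda(i)=(\lambda^1(i),\dots,\lambda^m(i))\in\mathcal Y^m$. These $n$ vectors are independent given the labels.

**Modeling the sources.** We use the model of Shin et al.,

$$
p_\theta(\lambda\mid y)\propto\exp\Big(-\sum_a\theta_a\,d(\lambda^a,y)-\sum_{(a,b)\in E}\theta_{a,b}\,d(\lambda^a,\lambda^b)\Big).\tag{1}
$$

The correlation graph $E$ is known. We assume $\theta_a\in I=[\theta_-,\theta_+]$ and $\theta_{a,b}\in[0,\theta_+]$, for known $0<\theta_-<\theta_+$. The normalizer may depend on $y$.

An LF is *isolated* if it meets no edge. A *block* is a nonempty union of connected components of the correlation graph. Disjoint blocks are independent given $y$, and we use (iv) in the form of three disjoint blocks.

**Effective size.** Our bounds are expressed through

$$
M=\max_{y}\sum_{z\in\mathcal Y}e^{-\theta_-d(y,z)/4}\le N .
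$$

This is a soft count of the labels that can be confused with a given label. It is bounded for paths, and for grids of fixed dimension, however large they are. It is of order $N$ when the diameter is bounded.

**Conventions.** Constants $c,C>0$ depend only on $\theta_-,\theta_+,R$, and $c_D,C_D$ may also depend on $D$. The failure probability is $\delta\in(0,1)$. We assume $n\ge10\ln(e/\delta)$ and write

$$
\varepsilon_n=\sqrt{\ln(e/\delta)/n}.
$$

| Label space | Prior | Isolated LFs | Samples for error $\epsilon$ |
|---|---|---|---|
| Hypercube subset | unknown | 3 | $M^{\Theta(1)}/\epsilon^2$ |
| Any | known | 3 | $M^{\Theta(1)}/\epsilon^2$ |
| Bounded diameter | known, $k\ge C$ labels | 3 | $\Theta(kN^2/\epsilon^2)$ |
| Any | unknown | $\Theta(\log M)$ | $M^{\Theta(\log M)}$, for small fixed $\epsilon$ |

*Table 1: Worst-case requirements at a fixed confidence level.*

## 3 Label Model Learning

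**Learning without a prior.** We construct statistics whose mean is zero at the true parameter, whatever the label, and that detect a wrong parameter with the same sign for every label. Evidence can then be pooled across samples even if no label occurs twice.

Fix disjoint blocks $G,H,H'$. The goal is to learn the parameters $\theta_G$ of $G$. For a candidate value $\vartheta$, let $A_\vartheta(y,z)$, $z\in\mathcal Y^G$, be the unnormalized weight (1) restricted to $G$. Define the $N\times N$ matrix

$$
K_t(y,z)=e^{-t\,d(y,z)}.
$$

When all LFs in $H$ output the same value $u$, their correlation potentials vanish. Their weight is then $K_{s^*}(y,u)$, where $s^*=\sum_{b\in H}\theta_b$. Define $t^*$ from $H'$ in the same way.

Write $\bar y\in\mathcal Y^G$ for the constant vector. For $S\subseteq G$ with $1\le|S|\le2$, obtain $y^S$ from $\bar y$ by replacing the entries in $S$ with a fixed nearest neighbor of $y$. Given a candidate $\vartheta$ and a rival $\vartheta'$, put $\Delta_y=A_{\vartheta'}(y,y^S)-A_\vartheta(y,y^S)$. Define functions on $\mathcal Y^G$ by

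$$
h_{yy}=\mathbf 1_{y^S}-A_\vartheta(y,y^S)\mathbf 1_{\bar y},\qquad
h_{xy}=\Delta_y\,\frac{\mathbf 1_{\bar y}-A_\vartheta(x,\bar y)\mathbf 1_{\bar x}}{1-A_\vartheta(x,\bar y)A_{\vartheta'}(y,\bar x)}\quad(x\ne y).
$$

If $H$ is unanimous for $u$ and $H'$ is unanimous for $v$, set

$$
\Psi^S_{\vartheta,s;\vartheta',t}(\lambda)=\sum_{x,y}K_s^{-1}(u,x)\,K_s(x,y)\,K_t^{-1}(y,v)\,h_{xy}(\lambda^G).\tag{2}
$$

Otherwise set $\Psi=0$. The inverses are matrix inverses, and we prove that they exist wherever we use them.

> **Algorithm 1: Label-free moments**
>
> **Input:** LF outputs and blocks $G,H,H'$.
>
> 1. Let $\vartheta,\vartheta'$ range over the parameter box of $G$, $s$ over $|H|\cdot I$, and $t$ over $|H'|\cdot I$.
> 2. Choose $(\vartheta,s)$ to minimize $\max_{S,\vartheta',t}\big|\frac1n\sum_i\Psi^S_{\vartheta,s;\vartheta',t}(\lambda(i))\big|$.
>
> **Return** $\hat\theta_G=\vartheta$.

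For three isolated LFs this is a search over four scalars. By the derivative bounds in Lemma C.2, a grid of mesh $n^{-1/2}$ gives the same guarantee, in time polynomial in $N$ and $n$.

**Learning without an embedding.** On a general space $K_t$ can be singular. We use monotonicity instead: two LFs agree more often when either one becomes more accurate.

> **Algorithm 2: Monotone triplets**
>
> **Input:** outputs of three isolated LFs, the prior $\pi$, and a symmetric score $\psi$.
>
> 1. Let $F(s,t)$ be the mean of $\psi(\lambda^1,\lambda^2)$ when $y\sim\pi$ and $(\theta_1,\theta_2)=(s,t)$.
> 2. Split the data into $\lceil8\ln(3/\delta)\rceil$ equal batches, discarding any remainder. Let $\hat F_{ab}$ be the median of the batch means of $\psi(\lambda^a,\lambda^b)$.
>
> **Return** a minimizer $\hat\theta$ of $\max_{a<b}|F(t_a,t_b)-\hat F_{ab}|$ over $t\in I^3$.

## 4 Theoretical Analysis: Estimation Error & Its Limits

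All proofs are in Appendix C.

**Boolean hypercube case.** The first result keeps only hypotheses (iv) and (v).

**Theorem 4.1.** *Suppose $g:\mathcal Y\to\{\pm1\}^L$ is isometric for the Hamming distance. Let $G,H,H'$ be disjoint blocks containing $m_0$ LFs in total. There is a constant $\beta$, depending only on $\theta_-$, such that for every label sequence, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\|\hat\theta_G-\theta_G\|_\infty\le C^{m_0}M^{m_0+\beta}\,\varepsilon_n .
$$

*The same bound holds, simultaneously for all $y\in\mathcal Y$, for the total variation distance between $p_{\hat\theta}(\lambda^G\mid y)$ and $p_\theta(\lambda^G\mid y)$.*

The last statement covers the quantities $\alpha_i=P(g(\lambda^a)_i=1\mid y)$ estimated by Shin et al., including those for labels that never occur. For three isolated LFs the error is $M^{O(1)}\varepsilon_n$.

**General metric spaces with a known prior.** The second result keeps only (i) and (iv).

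**Theorem 4.2.** *Let the labels be i.i.d. from a known prior $\pi$, and take three isolated LFs. With a suitable score, Algorithm 2 satisfies the following with probability at least $1-\delta$.*

*(a) On every finite space, $\|\hat\theta-\theta\|_\infty\le CM^3\ln M\cdot\varepsilon_n$.*

*(b) If the diameter is at most $D$ and $\pi$ is supported on $k$ labels, then $\|\hat\theta-\theta\|_\infty\le C_DN\sqrt k\,\varepsilon_n$.*

*(c) Let $\mathcal Y$ be any compact metric space of diameter at most $D$, with no separation assumption. Read (1) as a density for a reference probability measure $\nu$, and suppose $\sigma^2=\mathbb E_{y\sim\pi}\operatorname{Var}_{z\sim\nu}d(z,y)>0$. Then*

$$
\|\hat\theta-\theta\|_\infty\le C_D\,\sigma^{-2}\sqrt k\,\varepsilon_n .
$$

*Here $k$ is either the support size of $\pi$, or the size of any Borel partition on whose cells every $d(\cdot,y)$ varies by at most $c_D\sigma$.*

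Compactness provides such a finite partition. Part (c) therefore covers arbitrary known priors on compact manifolds of any curvature. The proof does not use the triangle inequality, so the theorem also applies to squared distances, as used by Vishwakarma et al.

For rankings, symmetry makes $F$ independent of the prior, and the same method gives a much better constant.

**Corollary 4.3.** *Let $\mathcal Y=S_\rho$ with the Kendall tau distance, and take three isolated LFs. For every $\rho\ge2$ and every sequence of latent rankings, Algorithm 2 with $\psi=-d/(\rho-1)$ has error at most $C\varepsilon_n$ with probability at least $1-\delta$.*

The rankings corollary of Shin et al. requires two possible rankings, a known prior and $\theta_a>4\ln2$, and has rate $n^{-1/4}$.

**Lower bounds.** The dependence on the size of the space cannot be removed.

**Theorem 4.4.** *Consider three isolated LFs and a known prior.*

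*(a) Let $1+e^{2\theta_+}\le k\le N$ and $\delta\le1/8$. There is an $N$-point space of diameter $2$, with a uniform prior on $k$ labels, such that every estimator has error at least $c\min\{1,N\sqrt k\,\varepsilon_n\}$ with probability greater than $\delta$, for some $\theta\in I^3$. For $k=N$ the space embeds isometrically in a hypercube.*

*(b) There are hypercube subsets with arbitrarily large $M$, dimension $L=O(\ln M)$ and a uniform prior on two labels, on which estimating $\alpha_1$ within $c$ with probability greater than $3/4$ requires $n\ge M^c$.*

Part (a) matches Theorem 4.2(b) in $N$, $k$, $n$ and $\delta$. Part (b) shows that a power of $M$ is necessary even under all of (i)–(v). In particular, the instance-dependent constant in the bound of Shin et al. must sometimes be exponential in $L$.

**Unknown prior & inconsistency.** Removing both (i) and (v) changes the number of LFs required.

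**Theorem 4.5.** *Suppose all LFs are isolated.*

*(a) On every finite space, suppose $m\ge2\lceil\ln(2M)/\theta_-\rceil+3$. For every label sequence and each $a$, Algorithm 1 gives $|\hat\theta_a-\theta_a|\le M^{C\ln M}\varepsilon_n$ with probability at least $1-\delta$.*

*(b) For every $N\ge C$ there are an $N$-point metric space with nonzero distances in $[1,2]$, and $\theta,\theta'\in I$ with $\theta'-\theta\ge c$, with the following property. For each $m\le N^{1/4}$ there are priors $\pi,\pi'$ with disjoint supports such that*

$$
Q=Q'\ \text{ if } m\le c\ln N,\qquad\text{and}\qquad \mathrm{TV}(Q,Q')\le N^{-c\ln N}\ \text{ in all cases}.
$$

*Here $Q$ is the law of $\lambda$ under prior $\pi$ with all accuracy parameters equal to $\theta$, and $Q'$ is defined likewise from $\pi'$ and $\theta'$.*

In (b), $M$ is of order $N$. With at most $c\ln N$ LFs, no estimator is consistent. With at most $N^{1/4}$ LFs, a small constant error still requires $N^{\Omega(\ln N)}$ samples, because $\mathrm{TV}(Q^n,Q'^n)\le n\,\mathrm{TV}(Q,Q')$. Part (a) attains both orders.

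## 5 Conclusion

A known prior and a hypercube embedding each make the model (1) learnable from three independent sources at the parametric rate. Without either, the worst case requires logarithmically many sources.

The results have limits. They use the parametric form (1), whereas the two-label argument of Shin et al. uses only conditional independence. Theorem 4.2 requires isolated LFs. The exponents of $M$ in Theorems 4.1 and 4.2(a) do not match the lower-bound exponent $3/2$, and finding the best exponents remains open.

## A Glossary

| Symbol | Definition |
|---|---|
| $N$, $M$ | size and effective size of $\mathcal Y$ |
| $k$, $L$ | number of possible labels, embedding dimension |
| $G$; $H,H'$ | target block; reference blocks |
| $m_0$ | number of LFs in the three blocks |
| $A_\vartheta$ | unnormalized weight of the target block |
| $K_t$ | the matrix with entries $e^{-t\,d(y,z)}$ |
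| $\varepsilon_n$ | $\sqrt{\ln(e/\delta)/n}$ |

## B Related Work

**Weak supervision.** The closest successor to Shin et al. is Vishwakarma et al. (2022). For $k$ labels and a pseudo-Euclidean embedding with parts of dimension about $L\ge k$, they obtain error $\tilde O(k\sqrt{L/n})+\tilde O(\sqrt k/L)$, with a smaller first term at low noise. They assume norm and angle conditions on the conditional means. Theorems 4.2 and 4.5(a) have neither these conditions nor the residual term. Vishwakarma et al. also give consistent estimators on constant-curvature manifolds.

**Multi-view mixtures.** Identifiability from three views goes back to Kruskal (1977). Grouping many views into three blocks is used by Allman et al. (2009). Quantitative results appear in Anandkumar et al. (2014), Bhaskara et al. (2014) and Zhang et al. (2016), and Bonald and Combes (2017) treat the binary one-coin model. The exponent $1/2$ on a fixed, well-conditioned instance is therefore known. Theorem 4.1 adds a bound that is uniform over hypercube subsets and label sequences, with no factor for the number of classes, their frequencies or an assumed singular value.

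**Techniques from other areas.**

- Moment conditions that eliminate a latent variable are the subject of functional differencing (Bonhomme, 2012).
- Bucarelli et al. (2023) use agreement rates and a known prior to estimate a shared confusion matrix. Klementiev et al. (2008) fit the rankings model by EM. The median-of-means step in Algorithm 2 is standard.
- That $K_t$ is positive definite on $\ell_1$ spaces, and can be singular in general, is known (see Leinster, 2013). Lemma C.3 quantifies the first fact by adapting the complex-analytic method for lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).
- Splitting a linear dependence into two indistinguishable mixtures is a standard device (see Vandermeulen and Scott, 2019). Theorem 4.5(b) realizes both mixtures in a single metric, at different accuracies.

## C Proof of Theorems

Matrix norms are operator norms. For $t\ge\theta_-/4$, the symmetric matrix $K_t$ has nonnegative entries and row sums at most $M$, so $\|K_t\|\le M$. For $t\ge\theta_-$, the entries of $-\partial_tK_t$ satisfy $0\le de^{-td}\le Ce^{-\theta_-d/4}$, so $\|\partial_tK_t\|\le CM$. Also $M\ge1+e^{-\theta_-R/4}$, so $\ln M\ge c$.

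The normalizer of a block $G$ lies in $[1,M^{|G|}]$. Since it is at least $1$,

$$
\mathbb E\Big[\exp\Big(\tfrac34\theta_-\sum_{a\in G}d(\lambda^a,y)\Big)\,\Big|\,y\Big]\le M^{|G|}.
$$

Jensen's inequality gives

$$
\mathbb E\Big[\sum_{a\in G}d(\lambda^a,y)\,\Big|\,y\Big]\le C|G|\ln M.\tag{3}
$$

### C.1 Boolean Hypercube Case

Let $Z(y)\le M^{m_0}$ be the product of the true normalizers of $G,H,H'$.

**Lemma C.1.** *Suppose $K_s,K_t$ are invertible, and let the true label be $y_0$.*

1. *If $(\vartheta,s)=(\theta_G,s^*)$, then $\mathbb E\Psi=0$.*
2. *If $(\vartheta',t)=(\theta_G,t^*)$, then $\mathbb E\Psi=\Delta_{y_0}/Z(y_0)$.*

*Proof.* Since $A_\vartheta(y,\bar y)=1$ for every $\vartheta$, substitution gives, for all $x,y$,

$$
\langle h_{xy},A_\vartheta(x,\cdot)\rangle=0,\qquad\langle h_{xy},A_{\vartheta'}(y,\cdot)\rangle=\Delta_y .\tag{4}
$$

By independence of the blocks,

$$
Z(y_0)\,\mathbb E\Psi=\sum_{x,y}(K_{s^*}K_s^{-1})(y_0,x)\;K_s(x,y)\;(K_t^{-1}K_{t^*})(y,y_0)\;\langle h_{xy},A_{\theta_G}(y_0,\cdot)\rangle .
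$$

In case 1 only $x=y_0$ contributes, and the inner product vanishes by (4). In case 2 only $y=y_0$ contributes, and the inner product is $\Delta_{y_0}$ for every $x$. The remaining sum is $(K_{s^*}K_s^{-1}K_s)(y_0,y_0)=1$. ∎

**Lemma C.2.** *Suppose $\Gamma\ge1$ and $\|K_t^{-1}\|\le\Gamma$ for all $t$ in $|H|\cdot I$ and in $|H'|\cdot I$. For every label sequence, with probability at least $1-\delta$,*

$$
\|\hat\theta_G-\theta_G\|_\infty\le C^{m_0}M^{m_0+2}\Gamma^3\varepsilon_n .
$$

*Proof. Step 1: uniform concentration.* The denominator in $h_{xy}$ is at least $1-e^{-2\theta_-}$. Each partial derivative of $A_\vartheta(x,\bar y)$ is at most $1/\theta_-$ in absolute value, and each partial derivative of $A_\vartheta(y,y^S)$ is at most $R$. Hence $h_{xy}$ and its first partial derivatives are bounded by $C$.

Rows of $K_s^{-1}$ and $K_t^{-1}$ have Euclidean norm at most $\Gamma$. Taking absolute values in (2) and using $\|K_s\|\le M$ gives $|\Psi|\le CM\Gamma^2$. Moreover,

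$$
\|\partial_sK_s^{-1}\|=\|K_s^{-1}(\partial_sK_s)K_s^{-1}\|\le CM\Gamma^2 .
$$

The same argument therefore bounds each first partial derivative of $\Psi$ by $CM^2\Gamma^3$.

We use a standard consequence of Dudley's entropy bound and the bounded differences inequality (Vershynin, 2018). Let $X_i$ be independent, and let $f_w$, $w\in[0,1]^p$, be bounded by $B$ and $B$-Lipschitz in $w$ for the sup norm. Then, with probability at least $1-\delta$,

$$
\sup_w\Big|\frac1n\sum_i\big(f_w(X_i)-\mathbb Ef_w(X_i)\big)\Big|\le CB\sqrt{\frac{p+\ln(1/\delta)}n}.
$$

Our family has at most $m_0^2$ parameters, each in an interval of length at most $m_0\theta_+$. There are at most $m_0^2$ sets $S$. Thus, with probability at least $1-\delta$, every empirical mean of $\Psi$ is within

$$
\xi=Cm_0^4M^2\Gamma^3\varepsilon_n
$$

of its expectation. We work on this event.

*Step 2: the minimizer.* By case 1 of Lemma C.1, the objective at $(\theta_G,s^*)$ is at most $\xi$. So is the objective at the minimizer. Evaluating the latter against the rival $(\theta_G,t^*)$ and applying case 2 gives, for each $S$,

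$$
\Big|\frac1n\sum_i\frac{A_{\theta_G}(y_i,y_i^S)-A_{\hat\theta_G}(y_i,y_i^S)}{Z(y_i)}\Big|\le2\xi.\tag{5}
$$

Let $\ell_y\in[1,R]$ be the distance from $y$ to its nearest neighbor. Then $A_\vartheta(y,y^S)=e^{-\ell_y\phi_S(\vartheta)}$, where, with $\vartheta_{a,b}=0$ for non-edges,

$$
\phi_S(\vartheta)=\sum_{a\in S}\vartheta_a+\sum_{a\in S,\ b\in G\setminus S}\vartheta_{a,b}\le2m_0\theta_+ .
$$

All numerators in (5) thus have the same sign. Each has absolute value at least $e^{-2m_0\theta_+R}|\phi_S(\hat\theta_G)-\phi_S(\theta_G)|$. Hence

$$
|\phi_S(\hat\theta_G)-\phi_S(\theta_G)|\le2e^{2m_0\theta_+R}M^{m_0}\xi .
$$

The identities $2\vartheta_{a,b}=\phi_{\{a\}}+\phi_{\{b\}}-\phi_{\{a,b\}}$ and $\vartheta_a=\phi_{\{a\}}-\sum_b\vartheta_{a,b}$ finish the proof. ∎

**Lemma C.3.** *If $\mathcal Y$ embeds isometrically in a hypercube, then $K_t\succeq M^{-\beta_0}\,\mathrm{Id}$ for all $t\ge\theta_-$, where $\beta_0$ depends only on $\theta_-$.*

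*Proof.* Put $q=e^{-\theta_-}$ and $r=q^{1/4}$. For a real unit vector $v$, consider the polynomial

$$
P(x)=\sum_{y,z}v_yv_z\,x^{d(y,z)} .
$$

We have $P(0)=1$, and $|P(x)|\le M$ for complex $|x|\le r$. We must bound $P(q)=v^\top K_{\theta_-}v$ from below.

Keep each coordinate of the cube independently with probability $1-q$. Let $d'(y,z)$ count disagreements on the kept coordinates. For complex $\zeta$,

$$
\mathbb E\,\zeta^{d'(y,z)}=(q+(1-q)\zeta)^{d(y,z)}.
$$

Partition $\mathcal Y$ into cells $T$ according to the kept coordinates, and put $v(T)=\sum_{y\in T}v_y$. Taking $\zeta=0$ gives

$$
P(q)=\mathbb E\sum_Tv(T)^2 .
$$

The same identity with other values of $q$ shows that $K_t\succeq0$ for every $t\ge0$.

The function $U(y)=\sum_zv_z\zeta^{d'(y,z)}$ is constant on cells, and $P(q+(1-q)\zeta)=\mathbb E\sum_Tv(T)U(T)$. By Cauchy–Schwarz,

$$
|P(q+(1-q)\zeta)|^2\le P(q)\sum_y\mathbb E|U(y)|^2 .
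$$

Suppose $q+(1-q)|\zeta|^2\le r^2$. Minkowski's inequality gives $(\mathbb E|U(y)|^2)^{1/2}\le\sum_z|v_z|r^{d(y,z)}$, so the last sum is at most $\|K_{\theta_-/4}\|^2\le M^2$. We have shown that

$$
|P(x)|\le M\sqrt{P(q)}\qquad\text{whenever }|x-q|\le r_0:=\sqrt{(1-q)(r^2-q)} .\tag{6}
$$

Let $a=q/r<1$ and $\chi(w)=r(w+a)/(1+aw)$. This maps the closed unit disc onto $\{|x|\le r\}$, with $\chi(-a)=0$ and $|\chi(w)-q|\le2|w|$. Put $b=\min\{a,r_0\}/2$.

Then $|P\circ\chi|\le M$ on $|w|=1$, and (6) applies on $|w|=b$. Hadamard's three-circles theorem says that the logarithm of the maximum modulus is convex in $\ln|w|$. With $\gamma=\ln a/\ln b\in(0,1)$, it yields

$$
1=|P(0)|\le M^{1-\gamma}\big(M\sqrt{P(q)}\big)^\gamma .
$$

Thus $P(q)\ge M^{-\beta_0}$ with $\beta_0=2/\gamma$, which proves the claim for $t=\theta_-$.

For larger $t$, the matrix $K_t-M^{-\beta_0}\mathrm{Id}$ is the entrywise product of $K_{\theta_-}-M^{-\beta_0}\mathrm{Id}$ and $K_{t-\theta_-}$. It is positive semidefinite by the Schur product theorem. ∎

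*Proof of Theorem 4.1.* Apply Lemma C.2 with $\Gamma=M^{\beta_0}$. This gives the parameter bound with exponent $m_0+3\beta_0+2$.

For total variation, move along the segment from $\theta_G$ to $\hat\theta_G$. The derivative of the probability of an event $\Omega$ is $-\operatorname{Cov}(\mathbf 1_\Omega,X)$, where

$$
X=\sum_{a}(\hat\theta_a-\theta_a)d(\lambda^a,y)+\sum_{(a,b)}(\hat\theta_{a,b}-\theta_{a,b})d(\lambda^a,\lambda^b)
$$

and the sums run over the LFs and edges of $G$. By the triangle inequality and (3), the covariance has absolute value at most

$$
\mathbb E|X|\le C|G|^2\ln M\,\|\hat\theta_G-\theta_G\|_\infty .
$$

Both claims follow with $\beta=3\beta_0+3$. ∎

### C.2 Known Prior

**Lemma C.4.** *Suppose $F$ is continuously differentiable, $0<c_0\le\partial_1F\le\Lambda\,\partial_2F$ on $I^2$, and each $\psi(\lambda^a,\lambda^b)$ has variance at most $V$. Then Algorithm 2 has error at most $18(1+\Lambda)\sqrt V\varepsilon_n/c_0$ with probability at least $1-\delta$.*

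*Proof.* The number of batches is $b_0\le10\ln(e/\delta)$, and each has at least $n/(2b_0)$ samples. By Chebyshev's inequality, a batch mean is within $\xi=9\sqrt V\varepsilon_n$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, a median fails to be this close with probability at most $e^{-b_0/8}\le\delta/3$.

Suppose none of the three medians fails. Then $|F(\hat\theta_a,\hat\theta_b)-F(\theta_a,\theta_b)|\le2\xi$ for each pair. Put $e=\hat\theta-\theta$. By the mean value theorem,

$$
|e_a\partial_1F+e_b\partial_2F|\le2\xi
$$

at some point of $I^2$. Since $F$ is symmetric, also $\partial_2F\ge c_0$.

Two of the three errors, say $e_1$ and $e_2$, have nonnegative product. They cannot cancel, so both have absolute value at most $2\xi/c_0$. The pair $(1,3)$ then gives $|e_3|\le2\xi/c_0+\Lambda|e_1|$. ∎

*Proof of Theorem 4.2.* Fix $y$ and write $d(z)=d(z,y)$. Let $f_t\propto e^{-td}$ be the density of an LF with respect to a measure $\nu$. Then $\partial_sf_s=(\mu_s-d)f_s$, where $\mu_s$ is the mean of $d$ under $f_s$. Consequently, in $L^2(\nu)$,

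$$
\langle\partial_sf_s,f_t\rangle=\frac12\iint f_s(z)f_s(z')\big(d(z')-d(z)\big)\big(f_t(z)-f_t(z')\big)\,\nu(dz)\,\nu(dz').\tag{7}
$$

The integrand is nonnegative because $f_t$ decreases with distance.

*(a)* Use counting measure and $\psi(u,v)=\mathbf 1\{u=v\}$. Then $F=\mathbb E_\pi\langle f_s,f_t\rangle$ and $V=1$. Keeping only the terms of (7) with $z=y$ or $z'=y$ gives

$$
\langle\partial_sf_s,f_t\rangle\ge(1-e^{-\theta_-})\,f_s(y)(1-f_s(y))f_t(y)\ge c\,f_s(y)f_t(y).
$$

The last step uses $f_s(y)\le1/(1+e^{-\theta_+R})$. Since $f_s(y),f_t(y)\ge1/M$, both partial derivatives of $F$ are at least $(c/M)\,\mathbb E_\pi f_t(y)\ge c/M^2$.

In the other direction, (3) gives $\langle\partial_sf_s,f_t\rangle\le\mu_sf_t(y)\le C\ln M\cdot f_t(y)$. Lemma C.4 applies with $c_0=c/M^2$ and $\Lambda=CM\ln M$.

*(c)* Put $B=e^{\theta_+D}$ and $\sigma_y^2=\operatorname{Var}_\nu d(\cdot,y)$. We have $B^{-1}\le f_t\le B$. As a function of distance, $f_t$ decreases at a rate between $\theta_-/B$ and $\theta_+B$. By (7),

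$$
\theta_-B^{-3}\sigma_y^2\le\langle\partial_sf_s,f_t\rangle\le\theta_+B^3\sigma_y^2 .
$$

Also $\|\partial_sf_s\|^2\le B\operatorname{Var}_{f_s}(d)\le B^2\sigma_y^2$.

We choose a subspace of $L^2(\nu)$ of dimension at most $C_Dk$ whose orthogonal projection $\Pi$ satisfies

$$
\big(\mathbb E_\pi\|f_t-\Pi f_t\|^2\big)^{1/2}\le\kappa\sigma\quad\text{for all }t\in I,\qquad\kappa=\theta_-/(2B^4).\tag{8}
$$

- *If $\pi$ is supported on $k$ points,* take the span of $d(\cdot,y)^j$ for $0\le j\le J$ and $y$ in the support. The degree-$J$ Taylor remainder of $e^{-tx}$ has Lipschitz constant at most $\theta_+(\theta_+D)^J/J!$ on $[0,D]$. The span contains the constants, so $\|f_t-\Pi f_t\|\le B\theta_+\sigma_y(\theta_+D)^J/J!$. Some $J\le C_D$ gives (8).
- *If a partition is given,* take the functions that are constant on its cells. Then $\|f_t-\Pi f_t\|\le\theta_+Bc_D\sigma$, and $c_D=\kappa/(\theta_+B)$ gives (8).

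Let $\psi(u,v)=\sum_j\varphi_j(u)\varphi_j(v)$ for an orthonormal basis $(\varphi_j)$ of the subspace. Then $F=\mathbb E_\pi\langle f_s,\Pi f_t\rangle$. By (8) and Cauchy–Schwarz, inserting $\Pi$ changes the derivative by at most $B\kappa\sigma^2$. Hence

$$
\tfrac12\theta_-B^{-3}\sigma^2\le\partial_1F\le2\theta_+B^3\sigma^2 .
$$

The joint density of two LFs is at most $B^2$, so $V\le B^2\iint\psi^2\le C_Dk$. Lemma C.4 proves (c).

*(b)* Apply (c) with $\nu$ uniform. One point has distance $0$ from $y$ and all others have distance at least $1$. Therefore $\sigma_y^2\ge(N-1)/N^2\ge1/(2N)$. ∎

*Proof of Corollary 4.3.* Relabeling the items shows that the law of $d(\lambda^a,\lambda^b)$ does not depend on $y$. The scores are therefore i.i.d. for every label sequence. We use two classical facts (Mallows, 1957; Fligner and Verducci, 1986).

First, two items that are $j$ places apart in $y$ keep their order with probability

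$$
\frac{j+1}{1-e^{-(j+1)s}}-\frac{j}{1-e^{-js}}=\frac{1+e_j(s)}2,\qquad e_j(s)=(j+1)\coth\tfrac{(j+1)s}2-j\coth\tfrac{js}2 .
$$

Second, $d(\lambda,y)$ is a sum of $\rho-1$ independent truncated geometric variables with ratio $e^{-s}$. With the triangle inequality, this gives $V\le C$.

Two LFs disagree on such a pair with probability $(1-e_j(s)e_j(t))/2$. Thus

$$
F(s,t)=\text{const}+\sum_{j=1}^{\rho-1}\frac{\rho-j}{2(\rho-1)}\,e_j(s)e_j(t).
$$

We have $0<e_j\le1$, since $x\coth x$ is increasing. Also $e_j'=u_j-u_{j+1}>0$, where $u_j=j^2/(2\sinh^2(js/2))$, since $x/\sinh x$ is decreasing.

The term $j=1$, with $e_1(s)=\tanh(s/2)$, gives $\partial_1F\ge c$. Telescoping gives $\partial_1F\le u_1/2\le C$. Apply Lemma C.4. ∎

### C.3 Lower Bounds with a Known Prior

We use two testing facts. Every test between $Q^n$ and $Q'^n$ errs, under one of them, with probability at least $\frac14e^{-n\chi^2(Q'\|Q)}$ and at least $\frac12(1-n\,\mathrm{TV}(Q,Q'))$ (Tsybakov, 2009, Chapter 2). Also, if $Q$ and $Q'$ have the same conditional law on an event $\Omega$, then

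$$
\mathrm{TV}(Q,Q')\le\max\{Q(\Omega^c),Q'(\Omega^c)\}.\tag{9}
$$

*Proof of Theorem 4.4(a).* Let $\theta=\theta_-$ and $\theta'=\theta+\eta\le\theta_+$. Put

$$
z(t)=1+(k-1)e^{-2t},\qquad D_0=\frac{\ln z(\theta)-\ln z(\theta')}{\eta}.
$$

The assumption on $k$ gives $-(\ln z)'\in[1,2]$ on $I$, so $D_0\in[1,2]$.

Let $\mathcal Y=U\sqcup O$ with $|U|=k$. Put distance $D_0$ between $U$ and $O$, and distance $2$ between all other distinct points. This is a metric because all nonzero distances lie in $[1,2]$. For $k=N$ it is realized by one-hot vectors. The prior is uniform on $U$.

By the choice of $D_0$, we have $z(\theta)e^{\theta D_0}=z(\theta')e^{\theta'D_0}$. An LF therefore lands in $U$ with the same probability $p\le Ck/N$ under both parameters. Let $\nu$ spread mass $p$ uniformly on $U$ and mass $1-p$ uniformly on $O$. For $t\in\{\theta,\theta'\}$, the density of an LF with respect to $\nu$ is $1+\tau_t\varphi(y,\cdot)$, where

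$$
\varphi(y,u)=k\mathbf 1\{u=y\}-\mathbf 1\{u\in U\},\qquad\tau_t=\frac{e^{2t}-1}{e^{2t}+k-1}.
$$

Here $\tau:=\tau_\theta\le\min\{1/2,C/k\}$ and $|\tau_{\theta'}-\tau|\le C\eta/k$.

For $y,y'\in U$ we have $\int\varphi(y,\cdot)\,d\nu=0$ and $\int\varphi(y,\cdot)\varphi(y',\cdot)\,d\nu=p\,\varphi(y,y')$. For independent uniform $y,y'$, the first three moments of $\varphi=\varphi(y,y')$ are $0$, $k-1$ and $(k-1)(k-2)$.

Let $Q,Q'$ be the observed laws for $(\theta,\theta,\theta)$ and $(\theta',\theta,\theta)$. The density of $Q$ with respect to $\nu^{\otimes3}$ is at least $1/8$. Therefore

$$
\begin{aligned}
\chi^2(Q'\|Q)&\le8(\tau_{\theta'}-\tau)^2\,\mathbb E_{y,y'}\big[p\varphi\,(1+\tau^2p\varphi)^2\big]\\
&=8(\tau_{\theta'}-\tau)^2\big[2\tau^2p^2(k-1)+\tau^4p^3(k-1)(k-2)\big]\le\frac{C\eta^2}{kN^2}.
\end{aligned}
$$

Take $\eta=\min\{\theta_+-\theta_-,\,cN\sqrt k\,\varepsilon_n\}$ with $c$ small. For $\delta\le1/8$ we have $\ln(e/\delta)\le5\ln(1/(4\delta))$, so $n\chi^2<\ln(1/(4\delta))$. Every estimator then errs by at least $\eta/2$ with probability greater than $\delta$ under one of the two laws. ∎

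*Proof of Theorem 4.4(b).* Let $w=(\theta_+-\theta_-)/3$ and $\theta_0=\theta_-+w$, and let $D$ be a large integer. Fix an alphabet of even size at least $4e^{2\theta_+}$. Choose $\lceil e^{\theta_0D}\rceil$ disjoint pairs of words of length $D-1$, where the words in a pair differ only in their first letter.

Encode every letter as a one-hot vector and prepend $00$. Call the resulting set $O$. Add the labels $y_+=(1,0,0,\dots,0)$ and $y_-=(0,1,0,\dots,0)$, each with prior probability $1/2$. Every point has a neighbor at distance $2$, and $d(y_\pm,o)=D$ for $o\in O$. Both $\ln M$ and the dimension are of order $D$.

Set $\theta_2=\theta_3=\theta_-$, and compare $\theta_1=\theta_-+2w$ with $\theta_1=\theta_+$. Let

$$
\Omega=\{\lambda^1\in\{y_+,y_-\},\ \lambda^2,\lambda^3\in O\}.
$$

In both cases the observation is uniform on $\Omega$, conditionally on $\Omega$. Also

$$
P(\Omega^c)\le|O|e^{-\theta_1D}+\frac{4}{|O|e^{-\theta_-D}}\le6e^{-wD}.
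$$

By (9), no test succeeds with probability greater than $3/4$ in both cases when $n\le e^{wD}/12$. However, $\alpha_1=P(\lambda^1=y_+\mid y_+)$ tends to $1/(1+e^{-2\theta_1})$ as $D\to\infty$, so its two values differ by a constant. In both cases every LF favors the true label over the other one, so sign information does not separate them. ∎

### C.4 Unknown Prior on a General Space

*Proof of Theorem 4.5(a).* Take $G=\{a\}$, and let $H,H'$ each contain $\lceil\ln(2M)/\theta_-\rceil+1$ other LFs. For $t\ge|H|\theta_-$,

$$
\sum_{z\ne y}K_t(y,z)\le Me^{-(t-\theta_-/4)}\le\tfrac12 .
$$

Hence $\|K_t^{-1}\|\le2$. Apply Lemma C.2 with $m_0\le C\ln M$. ∎

*Proof of Theorem 4.5(b).* We make the likelihood a low-degree polynomial in the label, and choose two priors that such polynomials cannot distinguish. Rescaling the distances from one support then conceals a change of accuracy.

*Step 1: a linear dependence.* Put $N_0=\lfloor\sqrt N\rfloor$ and $\ell=\lceil500\ln N_0\rceil$. There is a set $U$ of $N_0$ unit vectors in $\mathbb R^\ell$ whose pairwise inner products lie in $[-0.1,0.1]$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability by $N_0^2e^{-\ell/200}<1$.

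Let $t=\lfloor10^{-4}\ell\rfloor$. The polynomials of degree at most $t$ on $\mathbb R^\ell$ form a space of dimension

$$
\binom{\ell+t}{t}\le\big(e(1+\ell/t)\big)^t\le e^{0.0011\ell}<N_0 .
$$

So there is a nonzero $\omega:U\to\mathbb R$ with

$$
\sum_{y\in U}\omega(y)P(y)=0\quad\text{for every polynomial $P$ of degree at most }t.\tag{10}
$$

Taking $P=1$ shows that $\omega$ takes both signs.

*Step 2: the metric.* Let $\theta=\theta_-$. Fix an integer $j\ge10$, depending only on $\theta_\pm$, such that

$$
\theta':=\theta\,\frac{j+1}j\le\theta_+,\qquad \kappa:=\frac{3\theta}{2(j+1)}\le\frac1{10}.
$$

For $y,z\in U$, set

$$
d_0(y,z)=-\frac{j+1}\theta\ln\big(1-\kappa+\kappa\langle y,z\rangle\big).
$$

Then $d_0(y,y)=0$. The inequalities $x\le-\ln(1-x)\le x/(1-x)$ give $d_0(y,z)\in[1.35,1.86]$ for $y\ne z$.

Let $s_y=1$ if $\omega(y)>0$, and $s_y=j/(j+1)$ otherwise. Add a set $O$ of $N-N_0$ points. For $y,z\in U$ and distinct $o,o'\in O$, define

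$$
d(y,z)=s_ys_z\,d_0(y,z),\qquad d(y,o)=2s_y,\qquad d(o,o')=2 .
$$

Since $1.35\,(10/11)^2>1$, all nonzero distances lie in $[1,2]$, and $d$ is a metric.

*Step 3: a common likelihood.* Use accuracy $\theta$ when $\omega(y)>0$ and accuracy $\theta'$ when $\omega(y)<0$. In both cases the accuracy times $s_y$ equals $\theta$. The unnormalized weight of an output $z$ is therefore given by a single formula:

$$
W(y,z)=\begin{cases}\big(1-\kappa+\kappa\langle y,z\rangle\big)^{(j+1)s_z},&z\in U,\\ e^{-2\theta},&z\in O.\end{cases}
$$

The exponent $(j+1)s_z$ is $j$ or $j+1$. Thus $W(\cdot,z)$ is a polynomial of degree at most $j+1$ for $z\in U$, and is constant for $z\in O$.

*Step 4: the priors.* Let $Z(y)=\sum_zW(y,z)$, and let $\omega_\pm$ be the positive and negative parts of $\omega$. With normalizing constants $b_\pm$, define

$$
\pi(y)=\omega_+(y)Z(y)^m/b_+,\qquad\pi'(y)=\omega_-(y)Z(y)^m/b_- .
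$$

The supports are disjoint, and

$$
b_+Q(z_1,\dots,z_m)-b_-Q'(z_1,\dots,z_m)=\sum_{y\in U}\omega(y)\prod_{a=1}^mW(y,z_a).
$$

Let $r=\lfloor t/(j+1)\rfloor$, so that $r\ge c\ln N$ for large $N$. Let $\Omega$ be the event that at most $r$ outputs lie in $U$. By (10), the right side vanishes on $\Omega$. Hence $Q$ and $Q'$ have the same conditional law on $\Omega$.

If $m\le r$, then $\Omega$ is the whole space and $Q=Q'$. In general, given the label, the LFs land in $U$ independently, each with probability at most $e^{2\theta_+}N_0/N$. By (9) and a union bound, for $m\le N^{1/4}$ and large $N$,

$$
\mathrm{TV}(Q,Q')\le\big(me^{2\theta_+}N^{-1/2}\big)^{r+1}\le N^{-c\ln N}.\qquad∎
$$
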